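# SAMPLE SPLITTING AND ASYMPTOTIC THEORY FOR LIPSCHITZ DIFFERENTIABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Shao's theorem on the Bahadur representation and the convergence rate of functionals that are locally Lipschitz differentiable in the Kolmogorov distance. The rate is obtained by splitting the sample in two and conditioning on one half. Under Shao's assumptions that the influence function has positive variance and a finite third absolute moment, this gives $O(n^{-1/2})$ in place of $O(n^{-1/2}\log n)$. Classes of M- and L-estimators with Lipschitz-type score conditions serve as examples.

**Keywords:** Bahadur representation, Berry–Esseen bound, Lipschitz differentiability, sample splitting, L- and M-estimators.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with distribution function $F$. Put $I_i(x)=I_{(X_i\le x)}$ and $F_n=n^{-1}\sum_{i=1}^n I_i$. A parameter $T(F)$ is estimated by $T(F_n)$, where the domain $\mathbf F$ of $T$ is a convex set of distribution functions that includes $F$ and the point masses. The central general result of Shao (1988), his Theorem 2.2, concerns functionals that are linear near $F$ up to an error $O(\|G-F\|_\infty^2)$. It provides

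(1) a Bahadur representation, with remainder $O(n^{-1}\log\log n)$ a.s. and $O_p(n^{-1})$; and

(2) a normal approximation with error $O(n^{-1/2}\log n)$, if the influence function has positive variance and a finite third absolute moment.

Shao's deduction is brief because it quotes three substantial theorems: the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), the law of the iterated logarithm for $\|F_n-F\|_\infty$ (Chung, 1949), and the Berry–Esseen theorem. Recent short treatments of the first and third are Reeve (2024) and Vershynin (2026). These quotations carry the difficulty. For $T(G)=\|G-F\|_\infty^2$, assertion (1) is the upper bound in Chung's law up to a constant. For linear $T$, assertion (2) is the Berry–Esseen rate up to a logarithm.

The proof below uses none of the three theorems, and it avoids Esseen's smoothing inequality and Stein's method. Its tools are the inequalities of Jensen and Markov, the Borel–Cantelli lemma and Fourier inversion. The idea is that the remainder is at most a sum of two terms, each depending on half of the sample. Given one half, the corresponding term is a constant, while the other half is still random. A little noise added to each half gives its sum a bounded density. A single conditioning then removes both the remainder and the noise. Only the second moment of $\|F_n-F\|_\infty$ enters, and no truncation level has to be chosen, so the logarithm in (2) does not arise.

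Several ingredients are borrowed. Symmetrization and Lévy's reflection argument are standard (van der Vaart and Wellner, 1996). So are smoothing kernels with compactly supported transforms and the accompanying estimate of characteristic functions (Feller, 1971, Chapter XVI). Rates without logarithms for nonlinear statistics are available from the randomized concentration inequality of Chen and Shao (2007), which Pinelis and Molzon (2016) apply to quadratically bounded remainders in Banach spaces of type 2. The closest precedent we know for the splitting step is Jirak (2026, (8.1)). Working with weakly dependent sums, he bounds a sum of block errors through its largest term and takes a union over blocks, in combination with a randomized concentration inequality. Our contribution is to split the remainder and the smoothing noise together, so that neither a concentration inequality nor a smoothing inequality is needed.

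Theorems 2.1 and 2.2 contain the whole proof of (1) and (2). The rest of Section 2 records two by-products, and Sections 3 and 4 treat M- and L-estimators.

## 2. General Results

All statistics are assumed measurable. The norm of main interest is $\|G-F\|_\infty=\sup_x|G(x)-F(x)|$.

**Definition** (Shao, 1988). $T$ is *locally Lipschitz differentiable* at $F$ with respect to (w.r.t.) a norm $\|\ \|$ if there are a function $\phi_F$ with $\int\phi_F\,\mathrm dF=0$ and constants $K,\delta>0$ such that
$$R(G,F)=T(G)-T(F)-\int\phi_F\,\mathrm dG$$
satisfies
$$|R(G,F)|\le K\|G-F\|^2\quad\text{whenever } G\in\mathbf F,\ \|G-F\|\le\delta. \tag{2.1}$$

Write $\sigma^2=\int\phi_F^2\,\mathrm dF$, and let $\Phi$ be the standard normal distribution function. Everything we need about $F_n$ comes from a classical comparison with coin tossing.

**Theorem 2.1.** Let $M_n=\max_{k\le n}k\|F_k-F\|_\infty$. For every $F$, $n\ge1$ and $t>0$,
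$$EM_n^2\le16n\quad\text{and}\quad P(M_n>tn^{1/2})\le8e^{-t^2/8}. \tag{2.2}$$

**Proof.** Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent fair signs, independent of the sample. Let $g\ge0$ be increasing and convex on $[0,\infty)$. For fixed vectors $v_1,\ldots,v_n$ in a normed space, write $N(v_i)=\max_{k\le n}\|v_1+\cdots+v_k\|$ and $S_k=\sum_{i\le k}\varepsilon_iv_i$.

On the event $N(\varepsilon_iv_i)>t$, reverse all signs after the first $k$ with $\|S_k\|>t$. This is a bijection of the event that turns $S_n$ into $2S_k-S_n$, and at least one of these two vectors has norm greater than $t$. Thus $P(N(\varepsilon_iv_i)>t)\le2P(\|S_n\|>t)$, and hence
$$Eg(N(\varepsilon_iv_i))\le2Eg(\|S_n\|). \tag{2.3}$$

Let $(I_i')$ be an independent copy of $(I_i)$. Since $M_n=N(I_i-F)$, Jensen's inequality, symmetry and convexity give
$$Eg(M_n)\le Eg(N(I_i-I_i'))=Eg(N(\varepsilon_i(I_i-I_i')))\le Eg(N(2\varepsilon_iI_i)).$$
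Now condition on the sample and use (2.3) twice:
$$Eg(M_n)\le2Eg\Big(2\Big\|\sum_{i=1}^n\varepsilon_iI_i\Big\|_\infty\Big)\le4Eg\Big(2\Big|\sum_{i=1}^n\varepsilon_i\Big|\Big).$$
The second use is justified because each value $\sum_i\varepsilon_iI_i(x)$ is a partial sum of the signs, listed in order of increasing $X_i$ with ties broken by index.

The choice $g(u)=u^2$ gives the first bound in (2.2). The choice $g(u)=e^{\lambda u}$ gives $Ee^{\lambda M_n}\le8\cosh^n(2\lambda)\le8e^{2n\lambda^2}$, and Markov's inequality with $\lambda=t/(4n^{1/2})$ gives the second. □

The next result is Shao's Theorem 2.2, with the factor $\log n$ removed from part (ii).

**Theorem 2.2.** Let $T$ be locally Lipschitz differentiable at $F$ w.r.t. $\|\ \|_\infty$.

(i) *Bahadur representation.* The remainder $R(F_n,F)=T(F_n)-T(F)-n^{-1}\sum_{i=1}^n\phi_F(X_i)$ satisfies
$$R(F_n,F)=O(n^{-1}\log\log n)\ \ a.s.\quad\text{and}\quad R(F_n,F)=O_p(n^{-1}).$$

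(ii) *Convergence rate.* If $\sigma^2>0$ and $\int|\phi_F|^3\,\mathrm dF<\infty$, then
$$\sup_x\big|P\big(n^{1/2}[T(F_n)-T(F)]/\sigma<x\big)-\Phi(x)\big|=O(n^{-1/2}). \tag{2.4}$$

**Proof.** (i) With $n=2^m$ and $t=4(\log m)^{1/2}$, the probability in (2.2) is at most $8m^{-2}$. By the Borel–Cantelli lemma, almost surely, for all large $m$ and $2^{m-1}<n\le2^m$,
$$n\|F_n-F\|_\infty\le M_{2^m}\le4(2n\log m)^{1/2}.$$
So $\|F_n-F\|_\infty^2=O(n^{-1}\log\log n)$ a.s. It is also $O_p(n^{-1})$, by the first bound in (2.2). Both assertions now follow from (2.1).

(ii) The variables $\xi_i=\phi_F(X_i)/\sigma$ have characteristic function $f(s)=1-s^2/2+O(|s|^3)$. Hence there are $a,C>0$ such that
$$|f(s)|\le e^{-s^2/4}\quad\text{and}\quad|f(s)-e^{-s^2/2}|\le C|s|^3\qquad\text{for }|s|\le a. \tag{2.5}$$
Let $\eta_1,\eta_2$ be independent of each other and of the sample, with density proportional to $[\sin(ax/4)/x]^4$. Then $\mu=E|\eta_1|<\infty$. Their characteristic function $h$ is a multiple of the fourfold convolution of the indicator of $[-a/4,a/4]$, so it vanishes outside $[-a,a]$.

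For $n\ge2$, split $\{1,\ldots,n\}$ into sets $A_1,A_2$, each of size at least $n/3$. Put
$$U_j=n^{-1/2}\Big(\eta_j+\sum_{i\in A_j}\xi_i\Big),\qquad U=U_1+U_2,\qquad Z=n^{1/2}[T(F_n)-T(F)]/\sigma.$$

*The distributions of $U_j$ and $U$.* Write $s=tn^{-1/2}$. By (2.5) and the support of $h$,
$$|Ee^{itU_j}|=|h(s)|\,|f(s)|^{|A_j|}\le e^{-t^2/12}\quad\text{for all }t.$$
By Fourier inversion, $U_j$ has a density bounded by $(2\pi)^{-1}\int e^{-t^2/12}\mathrm dt=(3/\pi)^{1/2}<1$. Likewise, using $|z^n-w^n|\le n|z-w|\max(|z|,|w|)^{n-1}$, we have for all $t$
$$
\begin{aligned}
|Ee^{itU}-e^{-t^2/2}|&\le|h(s)|^2\,|f(s)^n-e^{-ns^2/2}|+|h(s)^2-1|\,e^{-t^2/2}\\
&\le n^{-1/2}(C|t|^3+2\mu|t|)\,e^{-t^2/8}.
\end{aligned}
$$
The inversion formula for an interval $(y,x)$ has kernel bounded by $1/(\pi|t|)$. Letting $y\to-\infty$, we obtain
$$\sup_x|P(U<x)-\Phi(x)|\le\frac1\pi\int\frac{|Ee^{itU}-e^{-t^2/2}|}{|t|}\,\mathrm dt=O(n^{-1/2}). \tag{2.6}$$

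*Passing from $U$ to $Z$.* Put
$$D_j=\Big\|\sum_{i\in A_j}(I_i-F)\Big\|_\infty,\qquad B_j=n^{-1/2}\Big(|\eta_j|+\frac{2KD_j^2}{\sigma n}\Big).$$
The triangle inequality gives $\|F_n-F\|_\infty^2\le2(D_1^2+D_2^2)/n^2$. By (2.1), therefore, $|Z-U|\le B_1+B_2$ on the event $\|F_n-F\|_\infty\le\delta$. If, on that event, exactly one of $Z<x$ and $U<x$ holds, then $|U-x|\le B_1+B_2$, and so
$$|U_1+U_2-x|\le2B_1\quad\text{or}\quad|U_1+U_2-x|\le2B_2 .$$

The pair $(U_1,B_1)$ is independent of $U_2$. Given this pair, the first alternative confines $U_2$ to an interval of length $4B_1$. Since the density of $U_2$ is at most one, this alternative has probability at most $4EB_1$. In the same way, the second has probability at most $4EB_2$. By (2.2), $ED_1^2+ED_2^2\le16n$, and for every $x$
$$
\begin{aligned}
|P(Z<x)-P(U<x)|&\le P(\|F_n-F\|_\infty>\delta)+4E(B_1+B_2)\\
&\le\frac{16}{n\delta^2}+\frac{8\mu+128K/\sigma}{n^{1/2}} .
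\end{aligned}
$$
Together with (2.6), this proves (2.4). □

**Remarks.** (i) A reader willing to quote the Berry–Esseen theorem, as Shao does, may set $\eta_1=\eta_2=0$ and skip all characteristic functions. That theorem shows that $U$ is within $O(n^{-1/2})$ of normal, and that $U_j$ falls in any interval of length $\ell$ with probability at most $\ell+O(n^{-1/2})$. The passage from $U$ to $Z$ is then the entire proof of (ii).

(ii) The order in (2.4) cannot be improved in general. For $T(G)=G(0)$ with $0<F(0)<1$, the variable $Z$ lies on a lattice of span $1/(\sigma n^{1/2})$.

Shao's bootstrap representation, his Theorem 2.3, also follows from (2.2). Let $F_n^*$ be the empirical distribution function of $n$ independent draws $X_1^*,\ldots,X_n^*$ from $F_n$.

**Theorem 2.3.** For $T$ locally Lipschitz differentiable at $F$ w.r.t. $\|\ \|_\infty$, the quantity
$$T(F_n^*)-T(F_n)-n^{-1}\sum_{i=1}^n[\phi_F(X_i^*)-\phi_F(X_i)]$$
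is $O(n^{-1}\log n)$ a.s. and $O_p(n^{-1})$.

**Proof.** The quantity equals $R(F_n^*,F)-R(F_n,F)$. Apply (2.2) conditionally on the sample, with $F_n$ in place of $F$ and $t=4(\log n)^{1/2}$, and take expectations. By the Borel–Cantelli lemma and Markov's inequality, $\|F_n^*-F_n\|_\infty^2$ has both stated orders. So does $\|F_n-F\|_\infty^2$, and hence so does $\|F_n^*-F\|_\infty^2$. Now use (2.1). □

The splitting argument is not tied to the Kolmogorov distance.

**Theorem 2.4.** Let $T$ be locally Lipschitz differentiable at $F$ w.r.t. a norm satisfying $E\|F_n-F\|^2\le c/n$ for some constant $c$ and all $n$. If $\sigma^2>0$ and $\int|\phi_F|^3\,\mathrm dF<\infty$, then (2.4) holds. The condition on the norm is met by $\|G-F\|_2=\{\int(G-F)^2\mathrm dx\}^{1/2}$ whenever $E|X_1|<\infty$.

**Proof.** The proof of Theorem 2.2(ii) used the norm only through (2.1), the triangle inequality and this moment bound, with $c=16$. For the last assertion,
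$$nE\|F_n-F\|_2^2=\int F(1-F)\,\mathrm dx\le E|X_1|.\quad\square$$

For comparison, the $L_2$ rate in Shao's Theorem 2.4(iii) is $O(n^{-1/2+1/(2k+2)})$ when $E|X_1|^k<\infty$.

## 3. M-estimators

Let $\lambda_G(t)=\int\psi(x,t)\,\mathrm dG(x)$, and suppose that $\lambda_G(T(G))=0$ for every $G\in\mathbf F$. Put $\theta=T(F)$, and let $\|\ \|_V$ denote total variation. The following criterion uses the variation-norm method of Boos and Serfling (1980) and Shao (1988).

**Theorem 3.1.** Suppose that $\|\psi(\cdot,\theta)\|_V<\infty$ and that, for some $b>0$, as $t\to\theta$,
$$\lambda_F(t)=b(t-\theta)+O(|t-\theta|^2),\qquad\|\psi(\cdot,t)-\psi(\cdot,\theta)\|_V=O(|t-\theta|). \tag{3.1}$$
Suppose also that $T$ is continuous at $F$ w.r.t. $\|\ \|_\infty$, or that $\psi$ is nondecreasing in $t$. Then $T$ is locally Lipschitz differentiable at $F$ w.r.t. $\|\ \|_\infty$, with $\phi_F=-\psi(\cdot,\theta)/b$.

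**Proof.** Let $r=\|G-F\|_\infty$ and $u=T(G)-\theta$. Integration by parts gives $|\int q\,\mathrm d(G-F)|\le r\|q\|_V$. For each small $\varepsilon>0$, it follows that $\lambda_G(\theta-\varepsilon)<0<\lambda_G(\theta+\varepsilon)$ once $r$ is small enough. Thus $u\to0$ as $r\to0$ in the monotone case as well. By (3.1),
$$0=\lambda_G(\theta+u)=bu+\int\psi(\cdot,\theta)\,\mathrm d(G-F)+O(u^2+|u|r).$$
The integral is $O(r)$ and the last term is $o(|u|)$. Hence $u=O(r)$, and the last term is $O(r^2)$. □

Here $\phi_F$ is bounded, so Theorems 2.2 and 2.3 apply, with only $\sigma^2>0$ to be checked for (2.4).

**Remark.** Condition (3.1) differs from the hypothesis of Shao's Theorem 3.1(iv), which controls $\partial\psi/\partial t$ by an $F$-integrable Lipschitz constant $M(x)$. That hypothesis is not sufficient as printed in the report. Take $F$ uniform on $[-1,1]$, and let $\psi(x,t)=\arctan(t-x)$ for $x\le1$ and $\psi(x,t)=\arctan(x^3t^3)$ for $x>1$. His conditions hold for the loss $\int_0^t\psi(x,s)\,\mathrm ds$, with $\theta=0$, $\lambda_F'(0)=\pi/4$ and $M(x)=3\max(1,x^2)$. Contamination at a fixed point forces $\phi_F=-4\psi(\cdot,0)/\pi$.

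Now let $G$ give weight $1-2\varepsilon$ to $F$ and weight $\varepsilon$ to each of the points $1$ and $1/\varepsilon$. Then $\|G-F\|_\infty\le2\varepsilon$ and $\int\phi_F\,\mathrm dG=\varepsilon$. As $\varepsilon\to0$,
$$\lambda_G(\varepsilon s)/\varepsilon\to(\pi/4)(s-1)+\arctan(s^3).$$
By monotonicity, $T(G)/\varepsilon$ tends to the root of this limit, which lies in $(0,1)$. So $R(G,F)$ has exact order $\varepsilon$, and (2.1) fails. Shao's Theorem 2.2 is not affected.

## 4. L-estimators

Let $\mathbf F$ consist of the distributions with finite mean. We take the L-functional in its quantile form
$$T(G)=\int_0^1G^{-1}(t)J(t)\,\mathrm dt,$$
and put
$$\phi_F(x)=-\int[I_{(x\le y)}-F(y)]\,J(F(y))\,\mathrm dy.$$

**Theorem 4.1.** Let $E|X_1|<\infty$, and let $J$ be Lipschitz continuous on $[0,1]$. If $\sigma^2>0$ and $\int|\phi_F|^3\,\mathrm dF<\infty$, then (2.4) holds.

**Proof.** We use the same expansion as Shao (1988, Section 4). Since $G^{-1}(t)-F^{-1}(t)=\int[I_{(t\le F(y))}-I_{(t\le G(y))}]\,\mathrm dy$, Fubini's theorem gives
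$$T(G)-T(F)=-\int\!\!\int_{F(y)}^{G(y)}J(t)\,\mathrm dt\,\mathrm dy,\qquad\int\phi_F\,\mathrm dG=-\int[G(y)-F(y)]J(F(y))\,\mathrm dy.$$
If $L$ is the Lipschitz constant of $J$, subtraction yields $|R(G,F)|\le(L/2)\|G-F\|_2^2$. Apply Theorem 2.4. □

Chen and Shao (2007, Theorem 3.3) give this rate for L-statistics with explicit constants, assuming in addition that $EX_1^2<\infty$.
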